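\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Version Age Under Multi-Hop Renewal Updates: \\ A Short Proof Via Blackwell's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-term expected version age in a tree network of caches, where the source and the links are driven by independent ordinary renewal processes with non-arithmetic inter-update times. For inter-update times with finite second moments, Kaswan and Ulukus showed that this age is a sum of explicit contributions of the links between the source and the user. We give a short proof of their formula whose only input from renewal theory is the classical Blackwell theorem. We first show that if the expected version number at a node has asymptotically linear increments, then the expected version number at the next node trails it by an amount that converges to a constant. The next node therefore has the same asymptotic increments, and the formula follows by telescoping. The proof needs finite second moments on the links, but only a finite mean at the source.
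\end{abstract}

\section{Introduction}\label{sect:introduction}

We consider a source that produces numbered versions of a file, and a tree of caches through which these versions travel to the users. New versions appear at the epochs of a renewal process, and each cache copies the file from its parent at the epochs of a renewal process of its own. If $W_j(t)$ is the version number held by node $j$ at time $t$, with node $0$ being the source, then the version age of node $j$ is $X_j(t)=W_0(t)-W_j(t)$. The quantity of interest is the limit of $\E[X_j(t)]$ for large $t$.

When all processes are Poisson, this limit follows from \cite{Yates21gossip}. For renewal links and the traditional age metric, \cite{Yates20_moments} analyzed a line network one hop at a time under stationarity, and \cite{Kaswan23aoi} found the limiting expected age for ordinary renewal processes. The closest work is that of Kaswan and Ulukus \cite{Kaswan23version}, who showed that a link with typical inter-update time $Y$ adds $\lambda_s\E[Y^2]/(2\E[Y])$ to the limiting expected version age, where $\lambda_s$ is the update rate of the source. They assume independent ordinary renewal processes with non-arithmetic distributions and finite second moments.\footnote{See \cite{Kaswan25journal} for a journal treatment of these networks. Our comparisons are with the arXiv texts of \cite{Kaswan23aoi,Kaswan23version} only.} Among later works, \cite{Delfani25} obtains an additive formula in slotted time with a Bernoulli source and erasure links, and \cite{Srivastava26} studies the scaling of version age in rings with renewal links.

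The difficulty in the result of \cite{Kaswan23version} is that $X_n(t)$ counts source updates in a window of random length, whereas Blackwell's theorem concerns windows of fixed length. The proof in \cite{Kaswan23version} traces the user's packet back to the source, which expresses the window as a sum of nested backward recurrence times. It then combines the limiting means of the backward and forward recurrence times, a lemma from \cite{Kaswan23aoi} on a process evaluated at a randomly shifted time, and a second lemma based on the semi-martingale representation in \cite{Daley19}.

In this paper, we show that windows of fixed length are enough. We move forward from the source and keep only the deterministic functions $\E[W_j(t)]$. To see the idea, suppose that a link delivers a packet at time $s$ and is then silent for a duration $y$. A version that reaches the parent during this silence, at time $u$, is still waiting there at time $t$ if $t-y<s<u\leq t$. These pairs $(s,u)$ fill a triangle of area $y^2/2$. For large $t$, the expected lag across the link should therefore be $\E[Y^2]/2$ times the product of the two rates, $1/\E[Y]$ and $\lambda_s$. Lemma~\ref{lemma:lag} proves this with a Riemann sum. Since a convergent lag does not change the rate at which version numbers grow, the same lemma applies again at the next hop.

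This one lemma replaces both lemmas of \cite{Kaswan23version}, the nested times, the martingale and the recurrence time limits. It also removes the second moment assumption at the source. The devices in its proof are classical: splitting on the last renewal and bounding an integrand by step functions are the usual ways of applying and proving the key renewal theorem \cite[Ch.~XI]{Feller71}, and $y^2/2$ is the familiar sawtooth area of renewal reward calculations \cite{Gallager11}. Our contribution is to apply them to the expected version number, and to observe that the conclusion of Blackwell's theorem passes from each node to the next.

\section{Model and Notations}\label{sect:model}

We use the model of \cite{Kaswan23version}. A node in a tree is affected only by its path from the source, so we label the nodes on this path as $0,1,\ldots,n$. The source is updated according to a renewal process with typical inter-update time $Y^{(0,0)}$, and link $(j-1,j)$ delivers packets according to a renewal process with typical inter-update time $Y^{(j-1,j)}$. These $n+1$ processes are mutually independent. Each is ordinary, i.e., its epochs are $T_0=0$ and $T_k=Y_1+\cdots+Y_k$ for positive i.i.d.~$Y_k$. Each inter-update distribution has a finite mean and is non-arithmetic, i.e., it is not concentrated on the multiples of any $d>0$. Atoms are allowed. We write $\lambda_s=1/\E[Y^{(0,0)}]$.

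All nodes start with version $0$, and $W_0(t)$ is the number of source updates in $(0,t]$. Let $L_j(t)$ be the last epoch of link $(j-1,j)$ in $[0,t]$. Node $j$ holds what its parent held at that epoch, so that
\begin{align}\label{eqn:copy}
    W_j(t)=W_{j-1}(L_j(t)), \qquad t\geq 0.
\end{align}
Subtracting both sides from $W_0(t)$ gives the age recursion \cite[Eqn.~(26)]{Kaswan23version}, so the two descriptions agree, also when updates coincide.

Let $w_j(t)=\E[W_j(t)]$ for $t\geq 0$, and $w_j(t)=0$ for $t<0$. Since $L_j(t)$ is non-decreasing and at most $t$, (\ref{eqn:copy}) shows inductively that $W_j$ is non-decreasing and $0\leq W_j\leq W_{j-1}$. The same then holds for the functions $w_j$. Further, the process $W_{j-1}$ is determined by the source and the first $j-1$ links, and is thus independent of $L_j(t)$. Conditioning on $L_j(t)$ in (\ref{eqn:copy}) gives
\begin{align}\label{eqn:meancopy}
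    w_j(t)=\E[w_{j-1}(L_j(t))], \qquad t\geq 0.
\end{align}

We say that $f:\mathbb{R}\to[0,\infty)$ \emph{has rate} $\lambda\in(0,\infty)$ if $f$ is non-decreasing and
\begin{align}\label{eqn:rate}
    \lim_{t\to\infty}\,[f(t)-f(t-a)]=\lambda a \quad \text{for every } a\geq 0.
\end{align}
For such $f$, the increment $f(t)-f(t-1)$ converges as $t\to\infty$ and is at most $f(t_0)$ for $t\leq t_0$. Hence, it is bounded on $\mathbb{R}$ by a constant $C_f$. Adding $\lceil y\rceil$ such increments gives
\begin{align}\label{eqn:linear}
    f(t)-f(t-y)\leq C_f(1+y), \qquad t\in\mathbb{R},\ y\geq 0.
\end{align}

The only result that we quote is \emph{Blackwell's theorem} \cite{Blackwell48}, \cite[Sec.~XI.1]{Feller71}: if the inter-update time $Y$ of an ordinary renewal process is positive and non-arithmetic with finite mean, then the renewal function
\begin{align}\label{eqn:U}
    U(t)=\sum_{k\geq 0}\mathbb{P}(T_k\leq t)
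\end{align}
is finite and has rate $1/\E[Y]$. The renewal function of the source equals $1+w_0(t)$ for $t\geq 0$. Therefore, $w_0$ has rate $\lambda_s$, and every $w_j$ is finite.

\section{Age in Networks with Tree Structure}\label{sect:tree}

\subsection{One-Hop Network}

By (\ref{eqn:meancopy}), the expected age at the first node is $\E[X_1(t)]=\E[w_0(t)-w_0(L_1(t))]$. We find the limit of this expression with any function that has a rate in place of $w_0$.

\begin{lemma}\label{lemma:lag}
    Let $f$ have rate $\lambda$. Let $L(t)$ be the last epoch in $[0,t]$ of an ordinary renewal process whose inter-update time $Y$ is positive and non-arithmetic with $\E[Y^2]<\infty$. Then,
    \begin{align}
        \lim_{t\to\infty}\E[f(t)-f(L(t))]=\lambda\,\frac{\E[Y^2]}{2\E[Y]}.
    \end{align}
\end{lemma}

\begin{Proof}
Let $\mu=\E[Y]$, let $U$ be as in (\ref{eqn:U}), and define
\begin{align}\label{eqn:g}
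    g_t(y)=\int_{(t-y,\,t]}[f(t)-f(s)]\,dU(s).
\end{align}
For $t\geq 0$, almost surely exactly one $k\geq 0$ satisfies $t-Y_{k+1}<T_k\leq t$, and $L(t)=T_k$ for this $k$. Also, $Y_{k+1}$ is a copy of $Y$ that is independent of $T_k$. With $\chi$ denoting an indicator, Tonelli's theorem gives
\begin{align}
    \E[f(t)&-f(L(t))] \nonumber\\
    &=\sum_{k\geq 0}\E\big[(f(t)-f(T_k))\,\chi_{\{t-Y_{k+1}<T_k\leq t\}}\big] \nonumber\\
    &=\E[g_t(Y)]. \label{eqn:identity}
\end{align}

Next, fix $y>0$ and an integer $K\geq 1$, and put $h=y/K$. Cut $(t-y,t]$ into the pieces $(t-ih,\,t-(i-1)h]$, $1\leq i\leq K$. As $t\to\infty$, the $dU$-measure of each piece tends to $h/\mu$ by Blackwell's theorem. On piece $i$, the integrand in (\ref{eqn:g}) lies between $f(t)-f(t-(i-1)h)$ and $f(t)-f(t-ih)$, which tend to $\lambda(i-1)h$ and $\lambda ih$. Summing over $i$, the lower and upper limits of $g_t(y)$ both lie between $\frac{\lambda y^2}{2\mu}(1-\frac{1}{K})$ and $\frac{\lambda y^2}{2\mu}(1+\frac{1}{K})$. Since $K$ is arbitrary,
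\begin{align}\label{eqn:triangle}
    \lim_{t\to\infty}g_t(y)=\frac{\lambda y^2}{2\mu}.
\end{align}

Finally, applying (\ref{eqn:linear}) to $f$ and to $U$,
\begin{align}
    0\leq g_t(y)&\leq [f(t)-f(t-y)]\,[U(t)-U(t-y)] \nonumber\\
    &\leq C_fC_U(1+y)^2.
\end{align}
Since $\E[(1+Y)^2]<\infty$, the lemma follows from (\ref{eqn:identity}) and (\ref{eqn:triangle}) by dominated convergence.
\end{Proof}

For brevity, we denote the contribution of link $(j-1,j)$ by
\begin{align}
    c_j=\lambda_s\,\frac{\E\big[(Y^{(j-1,j)})^2\big]}{2\E\big[Y^{(j-1,j)}\big]}.
\end{align}
If $c_1<\infty$, Lemma~\ref{lemma:lag} with $f=w_0$ gives $\E[X_1(t)]\to c_1$.

\subsection{Two-Hop Network}

Suppose that $c_1$ and $c_2$ are finite. Node $2$ sees node $1$ as its source. The process $W_1$ is in general not a renewal process, but Lemma~\ref{lemma:lag} only asks that its mean have a rate. The one-hop result provides this: $w_1(t)=w_0(t)-c_1+o(1)$, and the constant cancels in the increment (\ref{eqn:rate}). Thus, the lemma applies to $f=w_1$ and gives $w_1(t)-w_2(t)\to c_2$, so that $\E[X_2(t)]\to c_1+c_2$. The general case repeats this step.

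\subsection{Multi-Hop Network}

The following is the main result of \cite{Kaswan23version}, Eqn.~(32) there, without the assumption of a finite second moment at the source.

\begin{theorem}\label{thm:main}
    Let the source and the links be driven by independent ordinary renewal processes with positive non-arithmetic inter-update times. If $\E[Y^{(0,0)}]<\infty$ and $\E[(Y^{(j-1,j)})^2]<\infty$ for $1\leq j\leq n$, then
    \begin{align}\label{eqn:main}
        \lim_{t\to\infty}\E[X_n(t)]=\frac{1}{\E[Y^{(0,0)}]}\sum_{j=1}^{n}\frac{\E\big[(Y^{(j-1,j)})^2\big]}{2\E\big[Y^{(j-1,j)}\big]}.
    \end{align}
\end{theorem}

\begin{Proof}
The function $w_0$ has rate $\lambda_s$. If $w_{j-1}$ has rate $\lambda_s$, then (\ref{eqn:meancopy}) and Lemma~\ref{lemma:lag} give
\begin{align}\label{eqn:step}
    \lim_{t\to\infty}\,[w_{j-1}(t)-w_j(t)]=c_j.
\end{align}
Since this limit is finite, $w_j(t)-w_j(t-a)$ has the same limit as $w_{j-1}(t)-w_{j-1}(t-a)$, so the non-decreasing function $w_j$ also has rate $\lambda_s$. By induction, (\ref{eqn:step}) holds for $1\leq j\leq n$. Summing over $j$ and using $\E[X_n(t)]=w_0(t)-w_n(t)$ gives (\ref{eqn:main}).
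\end{Proof}

Note that, under the assumptions of \cite{Kaswan23version}, we have quoted nothing stronger than what is quoted there. That proof uses the convergence of the mean forward recurrence time $\E[B(t)]$ together with Wald's identity $U(t)=(t+\E[B(t)])/\E[Y]$, and these two facts already imply Blackwell's theorem for distributions with a finite second moment.

The second moments on the links are necessary for a finite limit. Indeed, suppose that all means are finite and let $j$ be the first index with $c_j=\infty$. Then, $w_{j-1}$ has rate $\lambda_s$ as above. Neither (\ref{eqn:identity}) nor (\ref{eqn:triangle}) used a second moment, so Fatou's lemma gives $\E[X_n(t)]\geq w_{j-1}(t)-w_j(t)\to\infty$. Hence, (\ref{eqn:main}) holds in this case too, with both sides infinite.

Further, the distribution of the source entered the proof only through the rate of $w_0$. If we replace the version counter by the clock $W_0(t)=t$, which has rate $1$, then $X_n(t)$ becomes the traditional age of information, and the same proof gives the formula \cite[Eqn.~(30)]{Kaswan23aoi}.

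\section{Numerical Examples}\label{sect:numerical}

The values in this section are computed from the formulas above; simulations of (\ref{eqn:main}) can be found in \cite{Kaswan23version}.

We first check (\ref{eqn:identity}) at finite $t$ for a Poisson source and one Poisson link of rate $\lambda_1$. Here, $f(t)=\lambda_s t$ for $t\geq 0$, and $dU$ consists of a unit atom at $0$ and the density $\lambda_1$ on $(0,\infty)$. Thus,
\begin{align}
    g_t(y)=\frac{\lambda_s\lambda_1}{2}\min\{y,t\}^2+\lambda_s t\,\chi_{\{y>t\}}.
\end{align}
Averaging over the exponential inter-update time gives $\E[X_1(t)]=\frac{\lambda_s}{\lambda_1}(1-e^{-\lambda_1t})$, which tends to the value $\lambda_s/\lambda_1$ known from \cite{Yates21gossip}.

Next, we take the three links simulated in \cite{Kaswan23version}, with distributions $Rayleigh(1)$, $\chi^2(1)$ and $Beta(2,3)$. The sum in (\ref{eqn:main}) is $\sqrt{2/\pi}+\frac{3}{2}+\frac{1}{4}\approx 2.5479$, as reported there. A Pareto (Type~I) source with shape $3$ and scale $\frac{1}{3}$ has mean $\frac{1}{2}$, so the limiting expected version age is about $5.096$. A Pareto source with shape $\frac{3}{2}$ and scale $\frac{1}{6}$ has the same mean but infinite variance. It falls outside the assumptions of \cite{Kaswan23version}, and Theorem~\ref{thm:main} shows that it gives the same limit.

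\end{document}
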